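\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Rev}{\textnormal{\textsc{Rev}}}
\newcommand{\SRev}{\textnormal{\textsc{SRev}}}
\newcommand{\BRev}{\textnormal{\textsc{BRev}}}
\newcommand{\Gap}{\textnormal{\textsc{Gap}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\restate}[2]{\medskip\noindent{\bf #1.~}{\em #2}\medskip}

\begin{document}
\title{Simple Mechanisms \\ for a Buyer Who Has Declined an Offer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller faces one additive buyer whose values for $m$ items were drawn
independently from finitely supported distributions. She learns that he
declined an earlier offer because none of its options gave him positive
utility. This news correlates his values. We ask whether the better of
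separate selling and grand bundling is still close to optimal. If the
refusal has probability at least $\eps$, we show that the approximation
ratio is $O(\log(1/\eps)/\log\log(1/\eps))$ as $\eps\to0$, for every offer
and any number of items, and that this bound is tight. With no bound on
$\eps$, the worst-case ratio depends on the form of the offer. It is
constant for item prices, a grand bundle price, a partition pricing or a
two-part tariff. It is $\Theta(\log m)$ for deterministic offers, and
unbounded for a single lottery over three items. The grand bundle case
gives the weakly correlated distributions of Cheng, Gravin, Munagala and
Wang. We identify a gap in their analysis of these distributions and
recover their guarantee with a larger constant.
\end{abstract}

\section{Introduction}

A posted price is the best way to sell one item to one
buyer~\cite{Myerson81}. With several items the optimal mechanism can be
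very complicated, and much effort has gone into approximating it by simple
ones. For an additive buyer with independent values, Babaioff et
al.~\cite{BILW} proved that the seller loses only a constant factor by
either pricing the items separately or pricing the grand bundle. With
correlated values the loss can be unbounded, even for two
items~\cite{BCKW,HN19}.

In their study of a buyer with a budget, Cheng, Gravin, Munagala and
Wang~\cite{CGMW} introduced a class between these extremes. A distribution
is \emph{weakly correlated} if it is an independent distribution
conditioned on $\sum_j v_j\le c$. They used this class as a proof device,
and stated that simple mechanisms are approximately optimal on it.

The class also has a direct meaning. It describes what the seller believes
about a buyer who has refused the grand bundle at price $c$. Every other
offer has its own set of refusing types, and so its own form of
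correlation. A seller who serves the customers that a rival failed to
attract faces such a distribution, even when values are independent in the
population. This suggests the following question:

\begin{quote}
\em Are simple mechanisms still approximately optimal for a buyer who has
declined an offer? How does the answer depend on what he declined, and on
how unlikely the refusal was?
\end{quote}

We answer both parts up to constant factors. Throughout, there is one
additive buyer, and the prior is independent across $m$ items and has
finite support. The buyer declines an offer exactly when none of its
options gives him positive utility. In particular, he does not refuse in
order to influence the later sale.

\subsection{Our Results and Techniques}

Let $\Gap(D)$ be the optimal revenue from a value distribution $D$, divided
by the better of the revenues from separate selling and grand bundling.
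Suppose the prior is $V$, and the seller observes an event that has
probability $g(v)$ when the values are $v$. We write $V_g$ for her
posterior. For a refusal, the likelihood $g$ is nonincreasing in every
coordinate. Our main result needs only this property.

\begin{theorem}\label{thm:main}
Let $V$ be independent, and let $g:\Rp^m\to[0,1]$ be nonincreasing with
$\E_V[g]\ge\eps$, where $0<\eps\le 1/100$. Then
\[
\Gap(V_g)=O\!\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right).
\]
This is tight up to a constant factor, even when the observed event is the
refusal of a single lottery.
\end{theorem}

The constant is absolute, so the bound does not depend on $m$, on the range
of the values, or on the size of the declined menu. We prove the upper
bound in Section~\ref{sec:main}. The standard approach bounds revenue by
the value of the buyer's non-favorite items. To obtain the $\log\log$
factor we make further use of incentive constraints: we round the
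profitable types to a small family of rays, and show that no ray is
profitable at many scales.

Our second result has no dependence on the probability of refusal.

\begin{theorem}\label{thm:offers}
Let $D$ be an independent distribution conditioned on declining an offer.
\begin{enumerate}
\item[(a)] If the offer is a two-part tariff (this includes item prices and
a grand bundle price), then $\Gap(D)\le43$. If it is a partition pricing,
then $\Gap(D)\le54$.
\item[(b)] If the offer is deterministic, then $\Gap(D)\le47+4\ln m$. The
offer ``any two items for price $c$'' can give $\Gap(D)=\Omega(\log m)$.
\item[(c)] If the offer is a single lottery, then $\Gap(D)$ can be
arbitrarily large, already for $m=3$.
\end{enumerate}
Moreover, for each fixed $1<q<\infty$, the worst-case gap of an independent
distribution conditioned on $\norm{v}_q\le c$ is $\Theta(\log m)$.
\end{theorem}

Thus refusing one item for a dollar, or all items for a dollar, costs a
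constant factor, while refusing any two items for a dollar can cost a
logarithmic one. Similarly, the norms $\ell_1$ and $\ell_\infty$, which are
the two used for truncation in~\cite{CGMW}, are the only $\ell_q$ norms for
which conditioning on a cap keeps the gap constant. The upper bounds are in
Section~\ref{sec:offers}. All lower bounds in these two theorems come from
one construction, given in Section~\ref{sec:lower}.

The analysis of weakly correlated distributions in the arXiv version
of~\cite{CGMW} relies on two claims, one about stochastic dominance and one
about negative correlation, that fail in general
(Appendix~\ref{apx:counter}). The first proof of their main theorem uses
neither claim. Theorem~\ref{thm:offers} lets us recover their result for
weakly correlated values, with $44$ in place of their constant $11$.

\begin{corollary}\label{cor:budget}
Suppose the buyer has a public budget in the later sale. The better of
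separate selling and grand bundling is a $44$-approximation for weakly
correlated values. It is an
$O(\log(1/\eps)/\log\log(1/\eps))$-approximation for the posteriors in
Theorem~\ref{thm:main}.
\end{corollary}

Finally, in Section~\ref{sec:high} we show that the direction of the
evidence matters.

\begin{theorem}\label{thm:high}
Over independent $V$ and nondecreasing $g:\Rp^m\to[0,1]$ with
$\E_V[g]\ge\eps$, where $0<\eps\le1/100$, the worst case of $\Gap(V_g)$ is
$\Theta(\log(1/\eps))$. If $g$ need not be monotone, the gap is unbounded
for every $\eps<1$, already for two items.
\end{theorem}

\subsection{Related Work}

\paragraph{\bf Simple Mechanisms.}
The comparison of optimal revenue with separate selling and bundling began
with Hart and Nisan~\cite{HN17}. For independent values, the factor $6$
of~\cite{BILW} has been lowered to $2.5$ by Giannakopoulos and
Hahn~\cite{GH26}. We use the split of values into a core and a
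tail~\cite{LY13,BILW}, and the special role of the favorite
item~\cite{CDW16}. We make no attempt to optimize constants.

\paragraph{\bf Correlated Values.}
Besides~\cite{CGMW}, the closest work concerns Markov random fields of
maximum weighted degree $\Delta$. Cai and Oikonomou~\cite{CO21} bounded the
gap by $e^{O(\Delta)}$, and Livanos, Patton and Singla~\cite{LPS24}
improved this to $O(1+\Delta)$. Their theorem gives $O(\log(1/\eps))$ when
$g\ge\eps$ at \emph{every} type. It does not cover refusals, which in
general exclude combinations of individually possible values and so admit
no finite $\Delta$. For nonincreasing $g$, Theorem~\ref{thm:main} needs
only the mean of $g$ and gives a smaller bound. Other positive results
treat a common base value~\cite{BDHS15}, smoothed
distributions~\cite{PSW19}, and distributions close to a product in total
variation~\cite{MMPT23}.

Our lower bounds place separated directions at geometrically growing
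scales, as Briest et al.~\cite{BCKW} and Hart and Nisan~\cite{HN19} did. We
show how to obtain such a distribution from independent values and a single
refusal.

\paragraph{\bf Other Related Work.}
Whitmeyer~\cite{W26} studies bargaining over many goods with independent
values. He controls the seller's posterior after a rejection by an
exponential moment, as we do in Lemma~\ref{lem:core}. His question is the
seller's power to commit, while ours is the revenue of simple mechanisms on
the posterior.

\section{Preliminaries}

\subsection{Optimal Mechanism Design}

A \emph{type} is a vector $v\in\Rp^m$. We write
\[
S=\norm{v}_1,\qquad S_{-j}=S-v_j,\qquad T=S-\max_j v_j .
\]
A \emph{menu} is a finite set of options, each consisting of an allocation
$x\in[0,1]^m$ and a nonnegative price. The buyer may always take nothing
and pay nothing. He chooses an option that maximizes $x^\top v$ minus its
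price, with ties in the later sale broken in the seller's favor.

For a finitely supported distribution $D$, let $\Rev(D)$ be the largest
expected payment from any menu. This is the optimal revenue of a truthful,
individually rational mechanism. We fix an optimal menu and let $p(v)$ be
the payment of type $v$. It is defined for every $v\in\Rp^m$, also outside
the support of $D$, and satisfies $0\le p(v)\le\norm{v}_1$.

\subsection{Simple Mechanisms}

Probabilities and expectations are taken under $D$ unless a subscript says
otherwise. Let
\[
r_j=\max_t\, t\Pr[v_j\ge t],\qquad \SRev(D)=\sum_j r_j,\qquad
\BRev(D)=\max_t\, t\Pr[S\ge t].
\]
Put $R=\max\{\SRev(D),\BRev(D)\}$ and $\Gap(D)=\Rev(D)/R$. We assume $R>0$,
since otherwise every revenue is zero. We set $\tau=2R$, so that
$\Pr[S\le\tau]\ge1/2$.

The next two lemmas hold for every $D$ and are proved in
Appendix~\ref{apx:prelim}. They are forms of known arguments: price
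discounting~\cite{RW15,LPS24}, the equal-revenue bound for one-dimensional
types~\cite{HN17}, and the second-moment bound on the core
in~\cite{LPS24}. Let $\mathbf e_j$ be the $j$th unit vector, and let
$\ln^+y=\max\{0,\ln y\}$. A \emph{power of two} may have any integer
exponent.

\begin{lemma}\label{lem:menu}
For all $v,w,z\in\Rp^m$:
\begin{enumerate}
\item[(a)] $p(v)\le p(2w)+2\norm{v-w}_1$.
\item[(b)] $\sum_{\eta}p(\eta z)/\eta\le2\norm{z}_1$, where $\eta$ ranges
over the powers of two.
\item[(c)] $\sum_j\E[p(2v_j\mathbf e_j)]\le2R$, and $\Rev(D)\le2R+2\E[T]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:log}
If $0\le X\le S$ and $c\ge0$, then
\[
\E[\min\{X,c\}]\le R\Big(1+\ln^+\frac cR\Big)
\qquad\text{and}\qquad
\E[X]\le R\Big(2+\ln^+\frac{\E[X^2]}{R^2}\Big).
\]
\end{lemma}

\subsection{Offers and Posterior Distributions}

Let $V=\times_jV_j$, where $V_j$ has mass function $f_j$ and distribution
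function $F_j$. For $g:\Rp^m\to[0,1]$ with $\E_V[g]>0$, the posterior is
$V_g(v)=V(v)g(v)/\E_V[g]$. We write $V|K$ when $g$ is the indicator of a
set $K$.

An \emph{offer} is a menu. A type \emph{declines} it if no option gives him
positive utility. The set $K$ of declining types is \emph{down-closed}: if
$v\in K$ and $0\le w\le v$, then $w\in K$. An offer is \emph{deterministic}
if all its allocations are bundles of items. Two deterministic offers will
be of special interest.
\begin{itemize}
\item A \emph{two-part tariff} charges $\varphi+\sum_{j\in A}c_j$ for each
nonempty bundle $A$, where $\varphi,c_j\ge0$. Here
$K=\{v:\sum_j(v_j-c_j)^+\le\varphi\}$. Taking all $c_j=0$ gives the weakly
correlated distributions.
\item A \emph{partition pricing} sells disjoint bundles $A$ at prices
$c_A$. Here $K=\{v:v(A)\le c_A\text{ for all }A\}$, where
$v(A)=\sum_{j\in A}v_j$.
\end{itemize}

Harris's inequality~\cite{Harris60} says that two nondecreasing functions
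of independent random variables have nonnegative covariance. Hence, if
$\psi$ is nondecreasing and $g$ is nonincreasing, then
$\E_{V_g}[\psi]\le\E_V[\psi]$. The inequality is reversed when $g$ is
nondecreasing.

For $t$ in the support of $V_j$, let $h_j(t)=f_j(t)/F_j(t)$ be the
\emph{reverse hazard rate}. If $D=V_g$ with $g$ nonincreasing, then
\begin{equation}\label{eq:hazard}
\Pr[v_j=t\mid v_{-j}]
=\frac{f_j(t)\,g(t,v_{-j})}{\sum_s f_j(s)\,g(s,v_{-j})}\le h_j(t),
\end{equation}
because the terms with $s\le t$ already sum to at least
$F_j(t)\,g(t,v_{-j})$.

\section{Arbitrary Offers}\label{sec:main}

In this section $D=V_g$, where $V$ is independent, $g$ is nonincreasing,
and $\E_V[g]\ge\eps$. Put $\lambda=2+\ln(1/\eps)$.

\restate{Theorem~\ref{thm:main} (upper bound)}{For every integer $L\ge1$,
\[
\Gap(D)\le 43+16\ln\lambda+\frac{32\lambda}{L}+128L^2e^{8L}.
\]}

Taking $L=\max\{1,\lfloor(\ln\lambda)/16\rfloor\}$ gives
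$e^{8L}\le\max\{e^8,\sqrt\lambda\}$, and so
$\Gap(D)=O(\lambda/\ln\lambda)$.

\paragraph{\bf Overview of Our Approach.}
The reverse hazard rates of all values above $\tau$ add up to at most
$\lambda$. By~\eqref{eq:hazard}, this limits how often many items are
valuable together. In particular, items that each hold less than about a
$1/L$ share of the buyer's value contribute only $O(\lambda/L)R$, apart
from the values below $\tau$.

A type whose payment is large compared with this contribution can be
rounded to a vector $\eta z$, where $\eta$ is a power of two and $z$ is an
integer vector with at most $L$ nonzero entries. The vector $z$ carries no
information about scale. Lemma~\ref{lem:menu}(b) shows that each $z$ occurs
at only $O(L^2)$ scales. It remains to count the vectors $z$, giving item
$j$ the weight $r_j$. A count of $L^{O(L)}$ would lose a further
$\log\log\lambda$ factor, so we need $e^{O(L)}$. The functions $\Psi$ and
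$\Phi$ below achieve this: $\Psi$ controls the entries of $z$, and $\Phi$
controls its support.

For a power of two $s$, let $\bar h_j(s)$ be the sum of $h_j(t)$ over
$t\in[s,2s)$ with $t>\tau$. For $t\in[s,2s)$, put
\[
\sigma_j(t)=\frac{R\,\bar h_j(s)}{L\,r_j},
\]
and put $\sigma_j(t)=0$ if $t=0$ or $r_j=0$. Define
\[
X=\sum_{j:\,v_j\le\tau}v_j,\qquad
\Psi=\sum_{j:\,v_j>\tau}v_j\min\Big\{1,\Big(\frac{S_{-j}}{Lv_j}\Big)^2\Big\},
\qquad
\Phi=\sum_jv_j\,\sigma_j(v_j).
\]
Call a type in the support of $D$ \emph{compressible} if
$p(v)>8(X+\Psi+\Phi)$. The theorem follows from three lemmas.

\begin{lemma}\label{lem:core}
$\sum_j\sum_{t>\tau}h_j(t)\le\lambda$, and $\E[X]\le(5+2\ln\lambda)R$.
\end{lemma}

\begin{lemma}\label{lem:tail}
$\E[\Psi]\le2\lambda R/L$ and $\E[\Phi]\le2\lambda R/L$.
\end{lemma}

\begin{lemma}\label{lem:compress}
$\E\big[p(v)\,\ind{v\text{ is compressible}}\big]\le(3+128L^2e^{8L})R$.
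\end{lemma}

\begin{proof}[of the upper bound in Theorem~\ref{thm:main}]
The types that are not compressible contribute at most $8\E[X+\Psi+\Phi]$.
By Lemmas~\ref{lem:core} and~\ref{lem:tail}, this is at most
$(40+16\ln\lambda+32\lambda/L)R$. Lemma~\ref{lem:compress} bounds the
rest. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}

Since $g\le1$, we have $\Pr_V[S\le\tau]\ge\eps\Pr[S\le\tau]\ge\eps/2$. The
product $\prod_{t>\tau}(1-h_j(t))$ telescopes to $F_j(\tau)$. Therefore
\[
\frac\eps2\le\prod_jF_j(\tau)\le\exp\Big(-\sum_j\sum_{t>\tau}h_j(t)\Big),
\]
which gives the first claim.

Let $Y=\sum_j\min\{v_j,\tau\}$ and $\mu=\E_V[Y]$. Using independence and
$e^{-y}\le1-y/2$ for $y\in[0,1]$, we get
\[
\frac{\eps}{2e}\le\E_V\big[e^{-Y/\tau}\big]\le e^{-\mu/(2\tau)} .
\]
So $\mu\le2\tau\lambda$. Now $X\le Y$, and $Y$ is nondecreasing in $v$. By
Harris's inequality,
\[
\E[X^2]\le\E_V[Y^2]\le\mu^2+\tau\mu\le5\tau^2\lambda^2=20\lambda^2R^2 .
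\]
The second claim follows from Lemma~\ref{lem:log} and $\ln20<3$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

For every $a>0$,
\[
\E\big[\min\{1,(S/a)^2\}\big]=\int_0^1\Pr[S>a\sqrt y\,]\,dy\le\frac{2R}{a}.
\]
Condition on $v_{-j}$, apply~\eqref{eq:hazard}, and use $S_{-j}\le S$. This
gives
\[
\E[\Psi]\le\sum_j\sum_{t>\tau}h_j(t)\,t\,
\E\Big[\min\Big\{1,\Big(\frac{S}{Lt}\Big)^2\Big\}\Big]
\le\frac{2R}{L}\sum_j\sum_{t>\tau}h_j(t)\le\frac{2\lambda R}{L}.
\]
Next, $\E[v_j\ind{s\le v_j<2s}]\le2s\Pr[v_j\ge s]\le2r_j$. Summing over
items and powers of two $s$,
\[
\E[\Phi]\le\sum_{j,s}2r_j\,\sigma_j(s)\le\frac{2R}{L}\sum_{j,s}\bar h_j(s)
\le\frac{2\lambda R}{L}. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:compress}}

Fix a compressible type $v$. Let
\[
J=\{j: v_j>\tau\text{ and }Lv_j>S_{-j}\},\qquad N=|J| .
\]
Every $j\in J$ has $v_j>S/(L+1)$, so $N\le L$. Every other item contributes
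its whole value to $X$ or to $\Psi$. Thus
\begin{equation}\label{eq:rest}
\sum_{j\notin J}v_j\le X+\Psi<p(v)/8 .
\end{equation}
Since $p(v)\le S$, the set $J$ is nonempty. If $J=\{j\}$, then
Lemma~\ref{lem:menu}(a) and~\eqref{eq:rest} give
$p(v)\le\frac43p(2v_j\mathbf e_j)$. By Lemma~\ref{lem:menu}(c), such types
contribute at most $3R$ in total. From now on assume $N\ge2$.

\paragraph{\bf Encoding a Type.}
Let $\eta$ be the power of two with $8L\eta\le p(v)<16L\eta$. Put
$z_j=\lfloor v_j/\eta\rfloor$ for $j\in J$, and $z_j=0$ otherwise. We call
$(\eta,z)$ the \emph{code} of $v$.

For $j\in J$ we have $v_j>S/(L+1)\ge p(v)/(2L)\ge4\eta$. Hence $J$ is the
support of $z$. Also, $v_j$ and $\eta z_j$ lie in the same interval
$[s_j,2s_j)$, where $s_j$ is a power of two. So the code determines $J$ and
the numbers $s_j$. We claim that
\begin{equation}\label{eq:code}
p(2\eta z)\ge4L\eta,\qquad
\norm{z}_1\le\frac{32L^3}{N^2},\qquad
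\sum_{j\in J}\sigma_j(s_j)\le L .
\end{equation}

For the first inequality, \eqref{eq:rest} gives
$\norm{v-\eta z}_1\le p(v)/8+L\eta\le p(v)/4$. Lemma~\ref{lem:menu}(a) then
gives $p(2\eta z)\ge p(v)/2\ge4L\eta$.

For the second, let $J'$ be $J$ without its most valuable item. Each
$j\in J'$ has $S_{-j}\ge S/2$. By the Cauchy--Schwarz inequality,
\[
\Psi\ge\frac{S^2}{4L^2}\sum_{j\in J'}\frac1{v_j}
\ge\frac{S(N-1)^2}{4L^2}\ge\frac{SN^2}{16L^2}.
\]
Since $\Psi<p(v)/8<2L\eta$, we get $\norm{z}_1\le S/\eta\le32L^3/N^2$.

The third follows from $4\eta\sum_{j\in J}\sigma_j(s_j)\le\Phi<2L\eta$.

\paragraph{\bf Revenue from One Code.}
Fix a code that occurs, and fix $i\in J$. A type with this code has
$v_i\ge\eta$. For every $j\in J\setminus\{i\}$, it also has
$v_j\in[s_j,2s_j)$ and $v_j>\tau$. We remove these last conditions one at a
time, each time conditioning on $v_{-j}$ and using~\eqref{eq:hazard}. The
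code therefore has probability at most
\[
\Pr[v_i\ge\eta]\prod_{j\in J\setminus\{i\}}\bar h_j(s_j)
\le\frac{r_i}{\eta}\prod_{j\in J\setminus\{i\}}\frac{Lr_j\,\sigma_j(s_j)}{R}
\le\frac{Re^L}{L\eta}\prod_{j\in J}\frac{Lr_j}{R}.
\]
The last step uses $\sigma\le e^\sigma$ and~\eqref{eq:code}. Every type
with this code pays less than $16L\eta$. So the code contributes revenue at
most
\begin{equation}\label{eq:onecode}
16Re^L\prod_{j\in J}\frac{Lr_j}{R}.
\end{equation}

\paragraph{\bf Counting Codes.}
Fix $z$. By~\eqref{eq:code}, every $\eta$ for which $(\eta,z)$ occurs
satisfies $p(2\eta z)/(2\eta)\ge2L$. By Lemma~\ref{lem:menu}(b), there are
at most $\norm{z}_1/L\le8L^2$ such values of $\eta$.

Now fix $J$, and let $M=32L^3/N^2$. The number of positive integer vectors
on $J$ with sum at most $M$ is
\[
\binom{\lfloor M\rfloor}{N}\le\Big(\frac{eM}{N}\Big)^N
=(32e)^N\Big(\frac LN\Big)^{3N}\le(32e)^Le^{3L/e}\le e^{6L}.
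\]
Finally, since $\sum_jr_j\le R$,
\[
\sum_{J}\prod_{j\in J}\frac{Lr_j}{R}\le\prod_j\Big(1+\frac{Lr_j}{R}\Big)
\le e^L .
\]
Summing~\eqref{eq:onecode} over all codes gives at most
$16Re^L\cdot8L^2\cdot e^{6L}\cdot e^L=128L^2e^{8L}R$. \qed

\section{Deterministic Offers and Weakly Correlated Valuations}
\label{sec:offers}

We now prove the upper bounds in Theorem~\ref{thm:offers}, and
Corollary~\ref{cor:budget}.

\paragraph{\bf Overview of Our Approach.}
For each item $j$ we look for a threshold $\theta_j$ such that a typical
buyer would still decline if his value for $j$ were changed to $\theta_j$.
Below these thresholds, the values behave enough like independent ones.
Above them, we bound revenue by value, using the form of the offer.

\begin{lemma}\label{lem:room}
Let $D=V|K$, where $V$ is independent and $K$ is down-closed. Suppose that
$\theta_j\ge0$ satisfies $\Pr[(\theta_j,v_{-j})\in K]\ge3/4$ for each $j$.
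Let $Z=\sum_jv_j\ind{v_j>\theta_j}$. Then $\Rev(D)\le26R+4\E[Z]$.
\end{lemma}

We prove the lemma in Section~\ref{sec:room}, after applying it.

\begin{proof}[of the upper bounds in Theorem~\ref{thm:offers}]
The threshold $\theta_j=0$ always meets the hypothesis of
Lemma~\ref{lem:room}. Call item $j$ \emph{safe} if $\theta_j$ meets the
hypothesis and $v_j\le2\theta_j$ throughout the support of $D$. A safe item
contributes at most $2\theta_j\Pr[v_j>\theta_j]\le2r_j$ to $\E[Z]$. So all
safe items together contribute at most $2R$. An item that appears in no
option is safe if we take its largest value as its threshold. We will also
use $\Pr[S\le4R]\ge3/4$.

\emph{Two-part tariffs.} If $\varphi\ge8R$, take $\theta_j=c_j+\varphi/2$.
Then $(\theta_j,v_{-j})\in K$ whenever $S\le4R$, and
$v_j\le c_j+\varphi\le2\theta_j$. So every item is safe. If $\varphi<8R$,
take $\theta_j=c_j$, for which $(\theta_j,v_{-j})\in K$ always holds. Then
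\[
Z\le\sum_jc_j\ind{v_j>c_j}+\min\{S,8R\},
\]
and $\E[Z]\le(2+\ln8)R$ by Lemma~\ref{lem:log}. In both cases
$\Rev(D)\le43R$.

\emph{Partition pricings.} Call a bundle $A$ \emph{tight} if
$\Pr[v(A)>c_A/2]>1/4$. The items of any other bundle are safe with
$\theta_j=c_A/2$. Give the items of tight bundles threshold $0$. Let $Z_0$
be their total value, and let $c$ be the total price of the tight bundles.
Then $Z_0\le c\le8\E[Z_0]$. By Lemma~\ref{lem:log}, $y=\E[Z_0]/R$ satisfies
$y\le1+\ln^+(8y)$, which forces $y\le5$. So $\E[Z]\le7R$ and
$\Rev(D)\le54R$.

\emph{Deterministic offers.} Let $c_j$ be the lowest price of an offered
bundle that contains $j$. Then $v_j\le c_j$ on $K$. If $c_j\ge8R$, take
$\theta_j=c_j/2$. When $S\le4R$, the type $(\theta_j,v_{-j})$ values every
bundle at most $c_j$, so he declines the bundles that contain $j$. His
values for the other bundles are unchanged. Hence $j$ is safe. Give the
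remaining items threshold $0$. Their total value is at most $8Rm$, so
Lemma~\ref{lem:log} gives $\E[Z]\le(3+\ln8m)R$. Thus
$\Rev(D)\le(47+4\ln m)R$.

\emph{Norm caps.} Let $K=\{v:\norm{v}_q\le c\}$. If $c\ge8R$, every item is
safe with $\theta_j=c/2$, because $\norm{\cdot}_q\le\norm{\cdot}_1$.
Otherwise $S\le8Rm$, and we take all thresholds $0$. The same bound
follows. \qed
\end{proof}

For a public budget $b$ we follow~\cite{CGMW}. The buyer cannot take an
option priced above $b$, and $\Rev^b$, $\SRev^b$ and $\BRev^b$ denote the
resulting revenues. We also use their split of the types by total value.

\begin{proof}[of Corollary~\ref{cor:budget}]
Let $\alpha=\Pr[S\le b]$, so that $(1-\alpha)b\le\BRev^b(D)$. If
$\alpha<1/2$, then $\Rev^b(D)\le b\le2\BRev^b(D)$. Otherwise, let $D'$ be
$D$ conditioned on $S\le b$. No type pays more than $b$, so
\[
\Rev^b(D)\le\BRev^b(D)+\alpha\Rev(D').
\]
A type with $S\le b$ can afford anything that he would buy without a
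budget. Hence $\alpha\SRev(D')\le\SRev^b(D)$ and
$\alpha\BRev(D')\le\BRev^b(D)$. The approximation ratio is therefore at
most $1+\Gap(D')$. If $D$ is weakly correlated, then so is $D'$, and
Theorem~\ref{thm:offers}(a) applies. If $D=V_g$, then $D'$ has the
nonincreasing likelihood $g\cdot\ind{S\le b}$, whose mean is at least
$\eps/2$, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:room}}\label{sec:room}

Let $G_j$ be the event $(\theta_j,v_{-j})\in K$. It depends only on
$v_{-j}$. Given any $v_{-j}$ for which it holds, the probabilities of the
values $t\le\theta_j$ are proportional to $f_j(t)$. Put
$a_j=\min\{\theta_j,\tau\}$. Every item counted in $T$ has $v_j\le S_{-j}$,
so
\begin{equation}\label{eq:split}
T\le Z+\sum_jv_j\ind{\tau<v_j\le\theta_j,\ v_j\le S_{-j}}
+\sum_jv_j\ind{v_j\le a_j}.
\end{equation}

\paragraph{\bf The Middle Sum.}
For $\tau<t\le\theta_j$,
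\[
\Pr[v_j=t]\ge\frac{f_j(t)}{F_j(\tau)}\Pr[G_j,\ v_j\le\tau]\ge\frac{h_j(t)}4 .
\]
So the sum of $h_j(t)$ over all such pairs $(j,t)$ is at most
$4\sum_jr_j/\tau\le2$. By~\eqref{eq:hazard}, each pair contributes at most
$h_j(t)\,t\Pr[S\ge t]\le h_j(t)R$ in expectation. The middle sum
in~\eqref{eq:split} therefore has mean at most $2R$.

\paragraph{\bf The Last Sum.}
Let $I=\{j:\Pr[v_j\le a_j]\ge1/2\}$. If $j\notin I$, then $a_j=\theta_j$
and
\[
\E[v_j\ind{v_j\le a_j}]\le\theta_j/2\le\E[v_j\ind{v_j>\theta_j}].
\]
So the items outside $I$ contribute at most $\E[Z]$. For the others, put
\[
Y=\sum_{j\in I}v_j\ind{v_j\le a_j},\qquad
\mu_j=\E_V[v_j\mid v_j\le a_j],\qquad \mu=\sum_{j\in I}\mu_j .
\]
Then $\E[Y]\ge\sum_{j\in I}\mu_j\Pr[G_j,\ v_j\le a_j]\ge\mu/4$.

Now condition on the set $I'=\{j\in I:v_j\le a_j\}$ and on all values
outside $I'$. The values in $I'$ then follow the product of the
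distributions $V_j|\{v_j\le a_j\}$, conditioned on a down-closed set. By
Harris's inequality, the conditional second moment of $Y$ is at most
$\mu^2+\tau\mu$. With $y=\E[Y]/R$, this gives $\E[Y^2]\le(16y^2+8y)R^2$. By
Lemma~\ref{lem:log}, $y\le2+\ln^+(16y^2+8y)$, which forces $y\le10$.

Altogether $\E[T]\le2\E[Z]+12R$, and Lemma~\ref{lem:menu}(c) completes the
proof. \qed

\section{Lower Bounds}\label{sec:lower}

\paragraph{\bf Overview of Our Approach.}
We use items $1,\dots,d$ and an extra item $0$, whose value makes the offer
almost attractive. A buyer who still declines must have low values for the
other items, and $v_0$ determines how low. Each of those items tends to
take the largest value left open to it. In this way $v_0$ selects both a
scale and a direction, and we obtain a distribution of the kind used
in~\cite{BCKW,HN19}.

Call $x^1,\dots,x^n\in[0,1]^d$ \emph{$\gamma$-separated} if
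$(x^k-x^i)^\top x^k\ge\gamma d$ for all $0\le i<k\le n$, where $x^0=0$.
Part~(b) below is a finite variant of the planar construction
in~\cite{HN19}.

\begin{lemma}\label{lem:sep}
(a) If $d>64\ln n$, there is a $\frac18$-separated sequence of length $n$
in $\{0,1\}^d$. (b) For every integer $N\ge1$, there is a
$\frac1{24N^2}$-separated sequence of length $N^3$ in $[0,1]^2$.
\end{lemma}

Fix a $\gamma$-separated sequence, and let $x_{\min}$ be its smallest
positive entry. Choose $H\ge16/\gamma$ with $Hx_{\min}>1$, numbers
$\delta_1,\dots,\delta_n\in(0,\gamma/16]$, and distinct numbers
$a_1,\dots,a_n\in[0,dH]$. Let $\xi_{jk}\in\{0,1\}$ be independent coins
with $\Pr[\xi_{jk}=0]=\delta_k$, and set
\[
v_j=\max_{1\le k\le n}\ \xi_{jk}H^kx^k_j\qquad(j=1,\dots,d).
\]
Let $B_k$ be the event that $v_j\le H^k$ for all $j\ge1$. It occurs exactly
when $\xi_{ji}=0$ for all $j$ and all $i>k$ with $x^i_j>0$. So it has
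probability at least $\prod_{i>k}\delta_i^d$, and it is independent of the
coins $\xi_{jk}$. Independently of the coins, let $v_0=a_k$ with
probability proportional to $H^{-k}/\Pr_V[B_k]$. This defines an
independent prior $V$ on $m=d+1$ items.

\begin{lemma}\label{lem:hard}
Let $D^*$ be $V$ conditioned on $\bigcup_k(\{v_0=a_k\}\cap B_k)$. Then
$\SRev(D^*)$ and $\BRev(D^*)$ are at most $2dH$, and
$\Rev(D^*)\ge n\gamma dH/16$. In particular, $\Gap(D^*)\ge n\gamma/32$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:hard}.

\begin{proof}[of the lower bounds in Theorems~\ref{thm:main}
and~\ref{thm:offers}]

\emph{A single lottery.} Choose $H$ so that also $Hx_{\min}>d$. Let
$\delta_k=\gamma/16$ and $a_k=1-H^{k-n}$. At price $1$, offer the lottery
that gives item $0$ surely and each other item with probability $1/(dH^n)$.
A buyer with $v_0=a_k$ declines exactly when $\sum_{j\ge1}v_j\le dH^k$.
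This is the event $B_k$, because any value above $H^k$ is at least
$H^{k+1}x_{\min}>dH^k$. So the posterior is $D^*$.

With Lemma~\ref{lem:sep}(b), we have three items and a gap of at least
$N/768$. This proves Theorem~\ref{thm:offers}(c). With
Lemma~\ref{lem:sep}(a) and $d=\lfloor64\ln n\rfloor+1$, the gap is at least
$n/256$, and the buyer declines with probability at least
\[
\min_k\Pr\nolimits_V[B_k]\ge128^{-nd}=e^{-O(n\log n)} .
\]
For small $\eps$, this is at least $\eps$ for some
$n=\Omega(\log(1/\eps)/\log\log(1/\eps))$. So Theorem~\ref{thm:main} is
tight.

\emph{Any two items.} Let $d=m-1$ be large, $H=128$, and $\delta_k=1/128$.
Let $n$ be the largest integer with $2H^{n-1}\le d$, so that
$n=\Theta(\log m)$, and use Lemma~\ref{lem:sep}(a). Offer any two items for
$c=2H^n\le dH$, and let $a_k=c-H^k$. A pair without item $0$ is never worth
more than $c$. So a buyer with $v_0=a_k$ declines exactly on $B_k$, and the
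gap is at least $n/256$.

\emph{Norm caps.} Fix $1<q<\infty$. Let $d=m-1$ be large and $H=128$. Let
$n$ be the largest integer with $H^{n-1}\le d^{1-1/q}$, so that
$n=\Theta(\log m)$, and use Lemma~\ref{lem:sep}(a). Put
\[
c=d^{1/q}H^n\le dH,\qquad y^k_j=\max_{i\le k}H^ix^i_j,\qquad
a_k=\big(c^q-\norm{y^k}_q^q\big)^{1/q}.
\]
The norms $\norm{y^k}_q$ are strictly increasing and at most $c$, so the
$a_k$ are distinct and lie in $[0,dH]$. When $v_0=a_k$, the cap
$\norm{v}_q\le c$ is the event $C_k$ that
$\norm{(v_1,\dots,v_d)}_q\le\norm{y^k}_q$. This event contains $B_k$.

If all coins $\xi_{ji}$ with $i\le k$ equal $1$, then $v_j\ge y^k_j$ for
all $j\ge1$, and $C_k$ forces equality. Hence
$\Pr_V[C_k\setminus B_k]\le d\sum_{i\le k}\delta_i$. Choose
$\delta_n,\delta_{n-1},\dots,\delta_1$ in this order, so small that
$nd\,\delta_k\le H^{-n}\prod_{i>k}\delta_i^d$. Then
$\Pr_V[C_k\setminus B_k]\le H^{-n}\Pr_V[B_k]$ for every $k$. So the
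posterior is a mixture that gives $D^*$ weight at least $1-H^{-n}$. Since
$S\le2dH^n$ always, both simple revenues are at most $4dH$. The optimal
revenue is at least $\Rev(D^*)/2$. The gap is therefore $\Omega(n)$. \qed
\end{proof}

Three items are necessary in Theorem~\ref{thm:offers}(c); see
Appendix~\ref{apx:two}.

\subsection{Proofs of Lemmas~\ref{lem:sep} and~\ref{lem:hard}}
\label{sec:hard}

\begin{proof}[of Lemma~\ref{lem:sep}]
(a) Draw the vectors independently and uniformly. Each
$(x^k-x^i)^\top x^k$ is a sum of $d$ independent indicators, each of mean
at least $1/4$. By Hoeffding's inequality, it is below $d/8$ with
probability at most $e^{-d/32}$. There are at most $n^2$ pairs $(i,k)$, and
$n^2e^{-d/32}<1$.

(b) Take the points with radius $\frac12+\frac{a}{2N^2}$ and angle
$\frac bN$ radians, for $a=1,\dots,N^2$ and $b=1,\dots,N$. List them in
order of nondecreasing radius. If $x^k$ has radius $\rho$ and $x^i$ has
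radius $\rho'<\rho$, then
$(x^k-x^i)^\top x^k\ge\rho(\rho-\rho')\ge1/(4N^2)$. If the radii are equal,
this product is at least $\frac14(1-\cos\frac1N)\ge1/(12N^2)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:hard}]
Say that the buyer has \emph{level} $k$ if $v_0=a_k$. Under $D^*$, level
$k$ has probability $H^{-k}/\sum_{i=1}^nH^{-i}\ge H^{1-k}/2$. The level is
$k$ or more with probability at most $H^{1-k}$. At level $k$ we have
$v_j\le H^k$ for $j\ge1$, and $S\le2dH^k$. Hence $r_j\le H$ for $j\ge1$,
and $\BRev(D^*)\le2dH$. Since $r_0\le dH$, also $\SRev(D^*)\le2dH$.

Consider the menu that sells the allocation $x^k$ of items $1,\dots,d$ at
price $\gamma dH^k/4$, for each $k$. At level $k$, the error
$|v_j-H^kx^k_j|$ is at most $H^{k-1}$ if $\xi_{jk}=1$, and at most $H^k$
otherwise. The expected sum of these errors is at most
$dH^k(1/H+\delta_k)\le\gamma dH^k/8$. So with probability at least $1/2$,
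the sum is at most $\gamma dH^k/4$. In that case
\[
\sum_{j\ge1}v_j(x^k_j-x^i_j)\ge\tfrac34\gamma dH^k
\qquad\text{for all }0\le i<k .
\]
The buyer then strictly prefers option $k$ to every cheaper option, so he
pays at least $\gamma dH^k/4$. Each level thus contributes at least
$\gamma dH/16$. \qed
\end{proof}

\section{Evidence of High Values}\label{sec:high}

We now prove Theorem~\ref{thm:high}. When $g$ is nondecreasing,
\eqref{eq:hazard} no longer holds. The evidence can then single out a
sparse family of pairs of items at each scale, and this removes the
$\log\log$ saving.

\begin{proof}[of Theorem~\ref{thm:high}]
\emph{Upper bound.} We adapt the stopping argument
of~\cite[Appendix~A]{CGMW}. Suppose $T>2t$, and let $j$ be the first index
with $v_1+\dots+v_j>t$. The items after $j$ have total value at least
$T-t>t$. By independence, $\Pr_V[T>2t]\le\Pr_V[S>t]^2$. By Harris's
inequality, $\Pr_V[S>t]\le\Pr[S>t]\le R/t$. Since $D\le V/\eps$ pointwise,
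we get $\Pr[T>s]\le4R^2/(\eps s^2)$. Using Lemma~\ref{lem:log},
\[
\E[T]\le\E[\min\{T,4R/\eps\}]+\int_{4R/\eps}^\infty\frac{4R^2}{\eps s^2}\,ds
\le\Big(2+\ln\frac4\eps\Big)R .
\]
Lemma~\ref{lem:menu}(c) gives $\Gap(V_g)\le9+2\ln(1/\eps)$.

\emph{Lower bound.} Take $2n$ items and $n$ edge-disjoint perfect matchings
$M_1,\dots,M_n$ on them. Under $V$, the values are independent, lie in
$\{0,4,4^2,\dots,4^n\}$, and satisfy $\Pr_V[v_j\ge4^k]=16^{-k}/n$ for
$k=1,\dots,n$. For a pair $A\in M_k$, let $E_A$ be the event that both its
items have value at least $4^k$. Define
\[
D=\Big(1-\sum_{k=1}^n4^{-k}\Big)V
+\sum_{k=1}^n\sum_{A\in M_k}\frac{4^{-k}}n\,(V|E_A).
\]
Its density with respect to $V$ is
$1-\sum_k4^{-k}+\sum_k\sum_{A\in M_k}n\,64^k\,\ind{E_A}$. This is
nondecreasing and at most $2n^264^n$. So $D=V_g$ for a nondecreasing $g$
with mean $1/(2n^264^n)$.

Under $V$ we have $\Pr_V[v_j\ge s]\le1/(ns)$ and $\E_V[S]\le1$. Under
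$V|E_A$ with $A\in M_k$, an item of $A$ has value at least $s$ with
probability at most $\min\{1,16^k/s^2\}$, and the other items keep their
prior. Also $\sum_k4^{-k}\min\{1,16^k/s^2\}\le3/s$. It follows that
\[
\Pr[v_j\ge s]\le\frac4{ns},\qquad \Pr[S\ge3s]\le\frac7s .
\]
Thus $R\le21$.

Now sell each pair $A\in M_k$ at price $4^k/2$. Under $V|E_A$, with
probability at least $(15/16)^2(7/8)>3/4$, both items of $A$ are worth
exactly $4^k$ and all others are worth $0$. This buyer gets utility
$\frac32\cdot4^k$ from $A$, and at most $4^k$ from any other pair. So
$\Rev(D)\ge3n/8$, and the gap is at least $n/56$. We may take
$n=\Theta(\log(1/\eps))$.

\emph{No monotonicity.} Let $D'$ be a two-item distribution with an
arbitrarily large gap. One example is the marginal on items $1,2$ of $D^*$
built from Lemma~\ref{lem:sep}(b), since the menu used there ignores
item~$0$. Let $V_j$ be $0$ with probability $\sqrt\eps$, and follow the
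marginal $D'_j$ otherwise. Put $g(0)=1$. On the other types in the support
of $D'$, put $g(v)=\zeta D'(v)/V(v)$, with $\zeta>0$ small enough that
$g\le1$. Put $g=0$ elsewhere. Then $\E_V[g]\ge\eps$. On nonzero types,
$V_g$ is proportional to $D'$, so the two have the same gap. \qed
\end{proof}

\section{Conclusion and Future Directions}

For one additive buyer with an independent prior, we determined up to
constant factors how much a refusal can hurt separate selling and grand
bundling. The answer was given both in terms of the probability of the
refusal and for several forms of offer. Our proofs discount prices and let
the buyer choose again, which may violate supply constraints when buyers
compete.

\restate{Question 1}{Is there a simple auction with the guarantee of
Theorem~\ref{thm:main} for several buyers, each of whom has declined an
offer?}

The lower bound in Theorem~\ref{thm:high} uses a general nondecreasing
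likelihood. The types that accept an offer have more structure, since they
form the complement of a convex set.

\restate{Question 2}{What is the worst-case gap among the types that would
accept a given offer, if they have probability at least $\eps$?}

\appendix

\section{Proofs of Lemmas~\ref{lem:menu} and~\ref{lem:log}}
\label{apx:prelim}

\begin{proof}[of Lemma~\ref{lem:menu}]
(a) Let $x$ and $x'$ be the allocations chosen by $v$ and $2w$. Neither
type prefers the other's option, so
\[
2w^\top(x-x')\le p(v)-p(2w)\le v^\top(x-x').
\]
Doubling the right inequality and using the left one gives
\[
p(v)-p(2w)\le2(v-w)^\top(x-x')\le2\norm{v-w}_1 .
\]

(b) Let $u(\eta)$ be the utility of type $\eta z$. Type $2\eta z$ can take
the option chosen by $\eta z$, so $u(2\eta)\ge2u(\eta)+p(\eta z)$. That is,
\[
\frac{p(\eta z)}{2\eta}\le\frac{u(2\eta)}{2\eta}-\frac{u(\eta)}{\eta}.
\]
The sum telescopes, and $0\le u(\eta)/\eta\le\norm{z}_1$.

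(c) Restrict every option to item $j$ and halve its price. In this one-item
menu, the option chosen by type $2t\mathbf e_j$ is optimal for a buyer with
value $t$. No one-item mechanism earns more than the best posted
price~\cite{Myerson81}, so $\E[p(2v_j\mathbf e_j)]/2\le r_j$. For the last
claim, apply (a) with $w=v_j\mathbf e_j$, where $j$ is the most valuable
item. This gives $p(v)\le\sum_jp(2v_j\mathbf e_j)+2T$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:log}]
For the first claim, integrate $\Pr[X>t]\le\min\{1,R/t\}$ over $[0,c]$. For
the second, we may assume $\E[X^2]>0$. Use $X\le\min\{X,c\}+X^2/c$ with
$c=\E[X^2]/R$. \qed
\end{proof}

\section{Two Examples of Weakly Correlated Distributions}
\label{apx:counter}

Appendix~D of~\cite{CGMW} claims that $V|\{S\le c_2\}$ stochastically
dominates $V|\{S\le c_1\}$ coordinate-wise whenever $c_1\le c_2$. Let $v_1$
be uniform on $\{0,1\}$, and let $v_2$ be uniform on $\{0,2\}$. Then
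$\Pr[v_1=1]$ is $1/2$ under the cap $1$, but $1/3$ under the cap $2$. (The
special case of domination by $V$ itself is true, by Harris's inequality.)

Appendix~C of~\cite{CGMW} claims that the values of a weakly correlated
distribution, truncated at $2\SRev$, have nonpositive covariances. Let
$v_1,v_2$ be uniform on $\{0,1\}$, let $v_3$ be uniform on $\{0,2\}$, and
take the cap $2$. The posterior is uniform on
\[
(0,0,0),\quad(1,0,0),\quad(0,1,0),\quad(1,1,0),\quad(0,0,2).
\]
Here $\SRev=6/5$, so the truncation changes nothing. The covariance of
$v_1$ and $v_2$ is $\frac15-\frac4{25}>0$.

\section{Two Items}\label{apx:two}

\begin{proposition}
If $m=2$, $V$ is independent and $K$ is down-closed, then $\Gap(V|K)\le8$.
\end{proposition}

\begin{proof}
Fix $t\ge2R$. Take $v\in K$ with both values above $t$, and $w\in K$ with
both values at most $t$. The types $(v_1,w_2)$ and $(w_1,v_2)$ lie below
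$v$, so they are in $K$. This exchange is injective and preserves the
product of the two probabilities. Hence
\[
\Pr[v_1,v_2>t]\,\Pr[v_1,v_2\le t]\le\Pr[v_1>t]\,\Pr[v_2>t]\le R^2/t^2 .
\]
The second factor on the left is at least $1/2$, so $\Pr[T>t]\le2R^2/t^2$.
Integrating gives $\E[T]\le3R$, and Lemma~\ref{lem:menu}(c) completes the
proof. \qed
\end{proof}

\end{document}
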